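\documentclass{article}
\usepackage{amsmath,latexsym,amssymb}
\usepackage{geometry}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\Ima}{\mathrm{Im}\,}
\newcommand{\Ker}{\mathrm{Ker}\,}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{\Large\textbf{Approximate Realization of Finite-Level Quantum Stochastic Systems Using Static Networks, Passive Cavities, and the Minimum Number of Two-Level Atoms}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network synthesis for quantum stochastic systems has been developed mainly in the linear case. This work treats an arbitrary model $(S,L,H)$ with a finite-dimensional state space. We show that the joint evolution of such a system and its fields can be approximated, on an encoded copy of the state space, by a bank of identical two-level atoms and passive cavities in feedback through one time-independent passive static network. The least number of atoms is determined exactly. It is the coupling rank of the model, which is computed from the coefficients by linear algebra and is at most the number $m$ of channels, however large the state space is. For a passive model, the minimum is attained with a fixed bank and a fixed encoding that holds finitely many photons. For a general model, it is attained with encodings whose energy grows with the accuracy. Alternatively, $m+1$ atoms, one continuous-wave laser and a fixed encoding suffice, and a single bank then serves all models of a given size. Convergence is strong, and uniform on bounded time intervals. The components are lossless, delays are neglected, and no bound is placed on the effective coupling strengths.
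\end{abstract}

\section{Introduction}

Quantum Stochastic Systems (QSSs) are the standard Markov models of a localized quantum device that interacts with travelling fields \cite{HP,CKS}. A model is specified by a scattering matrix $S$, a vector $L$ of coupling operators, and a Hamiltonian $H$. Algebraic rules give the triple $(S,L,H)$ of a network in terms of those of its components \cite{GJ}. The realization problem asks for the converse: given a triple, build it from a fixed stock of simple devices, using as few of the expensive ones as possible.

For linear QSSs, this problem has been solved by cascades and by feedback networks \cite{NJD,Nur,NGP}. Our starting point is the method of Grivopoulos and Petersen \cite{GP}, see also \cite{GNP}, which moves the information about the system into static networks. Static pre- and post-processing isolates the channels that actually interact with the system, whose number is the rank of the coupling matrix. The reduced system is then built from a bank of simple cavities in feedback through a further static network. Such networks cannot reproduce an atom, a photon switch, or a controller made of qubits, since these are nonlinear.

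Several universality results are known outside the linear class. Open dynamics can be engineered by time-dependent control and measurement \cite{LV}. Every Lindblad generator can be obtained from damped ancillas, if a Hamiltonian coupling each Lindblad operator to an ancilla is available \cite{ZMC}. For closed systems, certain two-body spin interactions simulate all local Hamiltonians, with a growing number of spins \cite{CMP}. Time-independent fermionic impurity models are computationally universal \cite{PS}, even with an impurity of constant size \cite{ABC}. A single atom in front of a mirror is a universal reservoir computer for classical signals \cite{Ehl}. To our knowledge, no earlier result realizes a general nonlinear QSS, including its quantum output fields, from a fixed stock of devices, or determines how many nonlinear devices this takes.

In this work, we solve both problems for all finite-level QSSs, in the sense of approximation defined in Subsection \ref{sec:approx}. We keep the architecture of \cite{GP} and add two-level atoms to its bank of passive cavities. To each system $G$ with $m$ channels we associate its \emph{coupling rank} $r(G)\le m$, and we prove that
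\begin{center}
\emph{the least number of atoms with which $G$ can be realized is exactly $r(G)$.}
\end{center}
For example, a chain of arbitrarily many emitters along one waveguide is reproduced by one atom, while a single qubit that controls the phases of $m$ channels requires $m$ atoms. The result recalls Darlington's theorem \cite{Dar}, by which a passive electrical one-port of any order needs only one resistor.

The upper bound has three forms. A passive system is realized with $r(G)$ atoms through a fixed encoding (Theorem \ref{thm:passive}). A general system is realized with $r(G)$ atoms if the encoding may store an amount of energy that grows with the accuracy (Theorem \ref{thm:general}). With $m+1$ atoms and one laser, a fixed bank and a fixed encoding serve all systems of a given size (Theorem \ref{thm:laser}). The lower bound (Theorem \ref{thm:lower}) allows any number of cavities, any encodings, and any auxiliary input fields. These are existence theorems within the lossless zero-delay model. We give no bounds on the coupling strengths needed for a given accuracy, and we assume that the encoded initial state can be prepared.

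The main tool for the upper bound is Theorem \ref{thm:ham}, by which $k$ atoms in a linear passive environment generate every passive coupling of a finite-level system to $k$ cavities. Its proof uses perturbative gadgets, a technique from Hamiltonian complexity \cite{KKR,BH,CMP}. The lower bound combines a description of the output modes of a finite-level system that can behave linearly with a determinant identity in a convolution algebra.

Section \ref{sec:back} fixes the models and the notion of approximation. Sections \ref{sec:passive} and \ref{sec:general} realize passive and general systems, respectively. Section \ref{sec:lower} proves that the number of atoms is minimal. The Appendix contains the proof of Theorem \ref{thm:ham}.

\section{Background Material}\label{sec:back}

\subsection{Notation and terminology}

\begin{enumerate}
\item $X^*$ is the adjoint of an operator $X$, and $\Im X=(X-X^*)/2\imath$. For matrices with number or operator entries, and for maps between different spaces, the adjoint is written $X^\dag$. Commutators with a vector of operators are taken entrywise. The image of $X$ is $\Ima X$, and the $e_j$ are standard basis vectors.
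\item $\mathfrak F$ is the boson Fock space over $L^2(\mathbb R_+;\C^m)$. The annihilation operator of $f$ is $\A(f)=\int f^\dag d\A$, the Weyl operator is $\W(f)=\exp(\A(f)^*-\A(f))$, and the coherent vector is $|f\rangle=\W(f)|0\rangle$. The coherent vectors of compactly supported step functions span a dense subspace.
\item An \emph{atom} is the space $\C^2$ with lowering operator $\sigma=|0\rangle\langle1|$. A \emph{cavity} is a harmonic oscillator with annihilation operator $a$. Identity factors in tensor products are usually omitted.
\end{enumerate}

\subsection{Quantum Stochastic Systems}

A QSS $G=(S,L,H)$ with $m$ channels and state space $\h$ consists of a unitary $m\times m$ matrix $S$ of operators on $\h$, a column $L$ of $m$ operators, and a self-adjoint operator $H$. It is \emph{finite-level} if $\dim\h<\infty$. In that case the equation
\[
dU=\Big[\sum_{ij}(S_{ij}-\delta_{ij})\,d\Lambda_{ij}+d\A^\dag L-L^\dag S\,d\A-\big(\imath H+\tfrac12L^\dag L\big)dt\Big]U,\qquad U(0)=I,
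\]
has a unique unitary solution on $\h\otimes\mathfrak F$ \cite{HP}. We use two standard consequences.

First, for $\alpha,\beta\in\C^m$, let
\begin{equation}\label{K}
K^{\alpha\beta}=-\imath H-\tfrac12L^\dag L-L^\dag S\alpha+\beta^\dag L+\beta^\dag S\alpha-\tfrac12|\alpha|^2-\tfrac12|\beta|^2 .
\end{equation}
The sum of $K^{\alpha\beta}$ and its adjoint is $-(L+S\alpha-\beta)^\dag(L+S\alpha-\beta)$, so $e^{tK^{\alpha\beta}}$ is a contraction for $t\ge0$. Suppose that $f,g$ take the values $\alpha_i,\beta_i$ on consecutive intervals of lengths $t_1,\ldots,t_p$ that make up $[0,t]$. Then \cite{BHS}
\begin{equation}\label{product}
\langle g|U(t)|f\rangle=\langle g1_{[t,\infty)}|f1_{[t,\infty)}\rangle\;e^{t_pK^{\alpha_p\beta_p}}\cdots e^{t_1K^{\alpha_1\beta_1}} .
\end{equation}

Second, with $j_t(X)=U(t)^*XU(t)$, the output fields obey $d\mathcal Y=j_t(S)\,d\A+j_t(L)\,dt$. The maps $E_t^g(X)=\langle g|j_t(X)|g\rangle$ satisfy $\frac{d}{dt}E^g_t(X)=E^g_t(\mathcal L_{g(t)}X)$, where \cite{HP,GJ}
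\begin{align}
\mathcal L_0X&=\imath[H,X]+\tfrac12L^\dag[X,L]+\tfrac12[L^\dag,X]L,\nonumber\\
\mathcal L_\alpha X&=\mathcal L_0X+\alpha^\dag S^\dag[X,L]+[L^\dag,X]S\alpha+\alpha^\dag(S^\dag XS-X)\alpha .\label{lind}
\end{align}

We call $G$ \emph{passive} if $\h$ is an orthogonal sum of finite-dimensional spaces $\h_p$, $p\ge0$, such that $H$ and the $S_{ij}$ preserve each $\h_p$, and the $L_j$ map $\h_p$ into $\h_{p-1}$, with $\h_{-1}=0$. The index $p$ counts quanta, and $U(t)$ conserves the total number of quanta in the system and the fields. The restriction to $\h_0\oplus\cdots\oplus\h_p$ is a finite-level passive system, called a \emph{truncation}. On vectors with at most $p$ quanta in total, all truncations of level at least $p$ have the same evolution. This defines $U(t)$ when $\h$ is infinite-dimensional.

For a finite-level system $G$, let
\[
\mathcal N(G)=\big\{c\in\C^m:\ c^\dag S\text{ has scalar entries, and }c^\dag L\text{ commutes with all }S_{ij},\,L_j,\,L_j^*,\,H\big\}.
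\]
This is a subspace of $\C^m$. The \emph{coupling rank} of $G$ is
\[
r(G)=m-\dim\mathcal N(G).
\]

\subsection{Static Networks and Feedback}

A \emph{bank} consists of $k$ atoms and $n$ cavities. Each device has one port, unit decay rate and zero detuning. With $\ell=(\sigma_1,\ldots,\sigma_k,a_1,\ldots,a_n)^\top$, the bank is the passive QSS $(I,\ell,0)$. We connect it to a passive static network, described by a unitary matrix $R$:
\[
\begin{pmatrix}d\mathcal Y\\ d\mathcal U_{int}\end{pmatrix}=\begin{pmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{pmatrix}\begin{pmatrix}d\mathcal U\\ d\mathcal Y_{int}\end{pmatrix},\qquad d\mathcal Y_{int}=\ell\,dt+d\mathcal U_{int}.
\]
Here $\mathcal U,\mathcal Y$ are the external fields, and $\mathcal U_{int},\mathcal Y_{int}$ are the fields that enter and leave the bank. Every $R$ can be built from beam splitters and phase shifters \cite{Reck}. If $\Omega=(I-R_{22})^{-1}$ exists, the feedback rule of \cite{GJ} gives the closed loop system
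\begin{equation}\label{loop}
\big(R_{11}+R_{12}\Omega R_{21},\ \ R_{12}\Omega\,\ell,\ \ \Im(\ell^\dag\Omega\ell)\big).
\end{equation}
We call such a system a \emph{network}. We allow a real constant to be added to its Hamiltonian, since this only changes a global phase.

The next lemma is a form of the Cayley transform construction of \cite{GP}. Feedback loops were used to couple an atom to a cavity in \cite{GGP}.

\begin{lemma}\label{lem:feedback}
The networks built on a given bank are exactly the systems $(S,N\ell,\ell^\dag M\ell+\mathrm{const})$, where $S$, $N$, $M$ are scalar matrices, $S$ is unitary and $M$ is Hermitian.
\end{lemma}
\textbf{Proof:} The system (\ref{loop}) has this form. Conversely, put
\[
\Omega=\tfrac12(I+N^\dag N)+\imath M,\qquad C=\begin{pmatrix}N\\-I\end{pmatrix},\qquad R=(I-C\Omega^{-1}C^\dag)\,\diag(S,I).
\]
Since $\Omega+\Omega^\dag=C^\dag C>0$, the matrix $\Omega$ is invertible and $R$ is unitary. The blocks of $R$ are $R_{11}=S-N\Omega^{-1}N^\dag S$, $R_{12}=N\Omega^{-1}$, $R_{21}=\Omega^{-1}N^\dag S$, and $R_{22}=I-\Omega^{-1}$. Substitution in (\ref{loop}) gives the claim. $\blacksquare$

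\subsection{Approximate Realization}\label{sec:approx}

Let $G$ be a QSS on $\h$ with $m$ channels. Consider a family of QSSs that have these $m$ channels and, possibly, auxiliary ones. An \emph{encoding} is an isometry $V$ from $\h$ into the state space of a member of the family. The family \emph{approximates} $G$ if the following holds. For all $T,\varepsilon>0$ and every finite set of vectors $\Psi\in\h\otimes\mathfrak F$, there are a member with evolution $U'$, an encoding $V$, and a unit vector $\chi$ of the auxiliary fields, such that
\begin{equation}\label{approx}
\sup_{0\le t\le T}\big\|U'(t)(V\Psi\otimes\chi)-(VU(t)\Psi)\otimes\chi\big\|\le\varepsilon
\end{equation}
for each $\Psi$ in the set. If the same $V$ can always be used, the family approximates $G$ \emph{through $V$}. We say that $G$ is \emph{realized with $k$ atoms} if the family of all networks with $k$ atoms approximates it. No encoding is applied to the fields, and no rescaling to time. Thus (\ref{approx}) controls the joint state of the system and its outputs, for arbitrary quantum inputs.

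The left side of (\ref{approx}) is a seminorm in $\Psi$, bounded by $2\|\Psi\|$. So it suffices to check (\ref{approx}) on a set with dense span, and finite sets may be replaced by compact ones. It follows that approximation is preserved by concatenation, and by static processing of inputs and outputs. By the triangle inequality it is transitive, with the encodings composed. Likewise, if a family approximates $G$ through each $V_\delta$, and $V_\delta\to V$ in norm, then it does so through $V$.

We shall use a finite-dimensional version of the Trotter--Kato theorem of \cite{BHS}.

\begin{lemma}\label{lem:TK}
Let $G_\lambda$ and $G$ be finite-level QSSs with $m$ channels, and let $V_\lambda$ be encodings. Suppose that for all $\alpha,\beta$ there are linear maps $\tilde V_\lambda$ such that, as $\lambda\to\infty$,
\[
\|\tilde V_\lambda-V_\lambda\|\to0,\qquad\|K^{\alpha\beta}_\lambda\tilde V_\lambda-V_\lambda K^{\alpha\beta}\|\to0 .
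\]
Then the $G_\lambda$ approximate $G$, with the encodings $V_\lambda$.
\end{lemma}
\textbf{Proof:} Omit the superscripts. For contraction semigroups, Duhamel's formula gives
\[
\|e^{tK_\lambda}\tilde V_\lambda-\tilde V_\lambda e^{tK}\|\le t\,\|K_\lambda\tilde V_\lambda-\tilde V_\lambda K\|.
\]
Hence $e^{tK_\lambda}V_\lambda-V_\lambda e^{tK}\to0$, uniformly on $[0,T]$. By (\ref{product}) and density, the contractions $V_\lambda^\dag U_\lambda(t)V_\lambda$ converge weakly to $U(t)$, uniformly on $[0,T]$. The squared norm in (\ref{approx}) equals
\[
2\|\Psi\|^2-2\Re\langle U(t)\Psi,V_\lambda^\dag U_\lambda(t)V_\lambda\Psi\rangle.
\]
Since $\{U(t)\Psi:0\le t\le T\}$ is compact, this tends to zero uniformly. $\blacksquare$

In particular, convergence of the coefficients implies approximation. For infinite-dimensional passive systems, we apply the lemma to arbitrarily large truncations.

\section{Realization of Passive Quantum Stochastic Systems}\label{sec:passive}

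We begin, as in \cite{GP}, by removing the channels that do not interact with the system. This step does not need passivity. Let $G$ be finite-level, with coupling rank $r$. Choose a unitary $W_{out}$ whose last $m-r$ columns span $\mathcal N(G)$. The last $m-r$ rows of $W_{out}^\dag S$ are scalar and orthonormal. Choose a scalar unitary $W_{in}$ whose last $m-r$ columns are the adjoints of these rows. Unitarity then gives
\begin{equation}\label{reduce}
W_{out}^\dag SW_{in}=\begin{pmatrix}\hat S&0\\0&I_{m-r}\end{pmatrix},\qquad W_{out}^\dag L=\begin{pmatrix}\hat L\\Z\end{pmatrix}.
\end{equation}
The entries of $Z$ are commuting normal operators that commute with all coefficients of $G$. We call $\hat G=(\hat S,\hat L,H)$ the \emph{reduced system}. It has $r$ channels. Up to the static networks $W_{in}^\dag$ and $W_{out}$, which can be absorbed into $R$, the system $G$ consists of $\hat G$ and $m-r$ channels that are displaced by $Z$.

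If $G$ is passive, so is $\hat G$. The entries of $Z$ are then nilpotent as well as normal, so $Z=0$. In particular, for a passive system with scalar $S$, the coupling rank is the dimension of the span of $L_1,\ldots,L_m$.

The reduced system is realized by means of the following theorem, which is proved in the Appendix.

\begin{theorem}\label{thm:ham}
Let $k\ge1$, let $\h=\h_1\oplus\cdots\oplus\h_P$ be finite-dimensional, and let $\cc$ be the state space of $k$ cavities $c=(c_1,\ldots,c_k)^\top$. There are a bank of $k$ atoms and $n$ cavities, with $n$ bounded by a polynomial in $k$, $P$ and $\dim\h$, and an encoding $V$ of $\h\otimes\cc$ that raises the number of quanta by a constant, with the following property. Let $\kappa>0$, let $H=H^*$ preserve each $\h_p$, and let $F_1,\ldots,F_k$ map each $\h_p$ into $\h_{p-1}$, with $\h_0=0$. Then the networks built on this bank, without auxiliary channels, approximate
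\begin{equation}\label{hamtarget}
\big(-I,\ \kappa c,\ H+c^\dag F+F^\dag c\big)
\end{equation}
through $V$.
\end{theorem}

The numbering of the spaces $\h_p$ can be shifted, so it is no restriction to start from $1$. Two adiabatic eliminations lead from (\ref{hamtarget}) to an arbitrary passive system. Both are of a familiar type \cite{BHS,ZMC}, and we give the computations for completeness.

\begin{lemma}\label{lem:ports}
Let $(I,L,H)$ be a finite-level passive QSS with $k$ channels. The systems
\[
\big(-I,\ \lambda c,\ H+\tfrac{\imath\lambda}{2}(c^\dag L-L^\dag c)\big)
\]
on $\h\otimes\cc$ approximate it through $V\xi=\xi\otimes|0\rangle$.
\end{lemma}
\textbf{Proof:} Put $Y=c^\dag(\alpha+\frac12L)$. By (\ref{K}),
\[
K_\lambda^{\alpha\beta}=-\tfrac12\lambda^2c^\dag c+\lambda\big[Y+(\beta-\tfrac12L)^\dag c\big]-\imath H-\beta^\dag\alpha-\tfrac12|\alpha|^2-\tfrac12|\beta|^2 .
\]
Take $\tilde V_\lambda=V+2\lambda^{-1}YV+2\lambda^{-2}Y^2V$. In $K_\lambda^{\alpha\beta}\tilde V_\lambda$, the terms of order $\lambda$ cancel, and so do the two-photon terms of order $1$. What remains is
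\[
V\big[2(\beta-\tfrac12L)^\dag(\alpha+\tfrac12L)-\imath H-\beta^\dag\alpha-\tfrac12|\alpha|^2-\tfrac12|\beta|^2\big]+O(\lambda^{-1})=VK^{\alpha\beta}+O(\lambda^{-1}).
\]
Lemma \ref{lem:TK} applies. $\blacksquare$

\begin{lemma}\label{lem:scatter}
Let $G=(S,L,H)$ be a finite-level QSS with $k$ channels, for which $D=I-S$ is invertible. Write $D^{-1}=\frac12I+\imath X$, and put $F=\imath D^{-1}L$ and $H'=H-\Im(F^\dag DF)$. On $\h\oplus(\h\otimes\C^k)$, define $G_\lambda=(I,L_\lambda,H_\lambda)$ by
\begin{equation}\label{ext}
L_{\lambda,j}(\xi,\eta)=(\lambda\eta_j,0),\qquad H_\lambda=\begin{pmatrix}H'&\lambda F^\dag\\ \lambda F&\lambda^2X\end{pmatrix}.
\end{equation}
Then the $G_\lambda$ approximate $G$ through $V\xi=(\xi,0)$. If $G$ is passive, so is $G_\lambda$.
\end{lemma}
\textbf{Proof:} Unitarity of $S$ gives $X=X^\dag$, $D+D^\dag=D^\dag D$, and $D^\dag S=-D$. Take $\tilde V_\lambda\xi=(\xi,\lambda^{-1}Y\xi)$, with $Y=-D(\alpha+\imath F)$, and let $s=\beta^\dag\alpha-\frac12|\alpha|^2-\frac12|\beta|^2$. The second component of $K_\lambda^{\alpha\beta}\tilde V_\lambda$ is
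\[
-\lambda(\alpha+\imath F+D^{-1}Y)+\lambda^{-1}sY=O(\lambda^{-1}).
\]
The first component is
\[
-\imath H'+(\beta^\dag-\imath F^\dag)Y+s=-\imath H'-F^\dag DF+\imath F^\dag D\alpha-\imath\beta^\dag DF-\beta^\dag D\alpha+s .
\]
Now $L=-\imath DF$, $\ F^\dag DF=\frac12L^\dag L+\imath\Im(F^\dag DF)$, and $\imath F^\dag D=-L^\dag S$. So this expression equals $K^{\alpha\beta}$, and Lemma \ref{lem:TK} applies. If $G$ is passive, assign $p+1$ quanta to $\h_p\otimes\C^k$. $\blacksquare$

The invertibility of $I-S$ is no restriction, because $S$ may be replaced by $e^{\imath\theta}S$ with $\theta\to0$.

\begin{theorem}\label{thm:passive}
Every finite-level passive QSS $G$ is realized with $r(G)$ atoms and no auxiliary channels. The bank and the encoding can be fixed in advance: they depend only on $r(G)$ and the spaces $\h_p$. The encoded states contain a bounded number of quanta.
\end{theorem}
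\textbf{Proof:} By (\ref{reduce}) with $Z=0$, it suffices to realize $\hat G$. If $r=0$, this is a closed system. Encode $\h$ in the one-photon states of $\dim\h$ cavities, and take $M=H$ in Lemma \ref{lem:feedback}. If $r\ge1$, Lemma \ref{lem:scatter} approximates $\hat G$ by passive systems with scattering matrix $I$. Lemma \ref{lem:ports} approximates these by systems of the form (\ref{hamtarget}) with $k=r$, and Theorem \ref{thm:ham} approximates those by networks. None of the three encodings depends on the coefficients. $\blacksquare$

\begin{example}
A cascade of $\nu$ atoms along a one-way waveguide, with decay rates $\gamma_j>0$ and detunings $\Delta_j$, has
\[
S=1,\qquad L=\sum_{j=1}^{\nu}\sqrt{\gamma_j}\,\sigma_j,\qquad H=\sum_j\Delta_j\sigma_j^*\sigma_j+\Im\sum_{i<j}\sqrt{\gamma_i\gamma_j}\,\sigma_j^*\sigma_i .
\]
It is passive, with $r=1$. So for every $\nu$, one atom and a passive linear network reproduce its response to all input states, to any accuracy in the sense of (\ref{approx}). The same holds after any number-conserving interaction is added to $H$. Even the ground state of the cascade is encoded by a state in which the cavities hold photons.
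\end{example}

\section{Realization of General Quantum Stochastic Systems}\label{sec:general}

A system that is not passive needs a source of quanta and a phase reference. These can be stored in the initial state of the bank, or supplied by a laser. We treat the two options in turn.

\begin{theorem}\label{thm:general}
Every finite-level QSS $G$ is realized with $r(G)$ atoms and no auxiliary channels, if the number of cavities and the encoding may depend on the accuracy.
\end{theorem}
\textbf{Proof:} We first realize $\hat G$. The case $r=0$ is handled as before. For $r\ge1$, we adjoin a phase reference in the manner of \cite{AS}. Let $J$ be the lowering shift on $\C^\nu$, and let $u$ be the unit vector with equal positive entries. The system
\[
\hat G_\nu=(\hat S\otimes I,\ \hat L\otimes J,\ H\otimes I)
\]
is passive, with the quanta counted by the second factor. Each of $Ju$, $J^*u$ and $J^*Ju$ is within $\nu^{-1/2}$ of $u$. Lemma \ref{lem:TK}, with $\tilde V_\nu\xi=V_\nu\xi=\xi\otimes u$, shows that the $\hat G_\nu$ approximate $\hat G$. They have $r$ channels, so Theorem \ref{thm:passive} realizes them with at most $r$ atoms. Unused atoms can be left uncoupled.

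It remains to produce the displacement $Z$ without atoms. The joint eigenspaces of the entries of $Z$ reduce $\hat G$. On the eigenspace with eigenvalue $z\in\C^{m-r}$, the last $m-r$ channels form the system $(I,z,0)$, whose evolution is $\W(z1_{[0,t]})$. Add $m-r$ cavities $(I,\epsilon a,0)$, and let the encoding put them in the coherent state of amplitude $z/\epsilon$ on this eigenspace. The encoding is still an isometry, since different eigenspaces are orthogonal.

For an input $|f\rangle$, the state of these cavities and their fields at time $t$ is $|a(t)\rangle\otimes|f+\epsilon a1_{[0,t]}\rangle$, where $\dot a=-\frac12\epsilon^2a-\epsilon f$ and $a(0)=z/\epsilon$. Uniformly on $[0,T]$,
\[
a(t)=\frac z\epsilon-\epsilon\int_0^t\Big(\frac z2+f\Big)ds+O(\epsilon^3).
\]
Hence $\epsilon a\to z$, and the overlap $\langle z/\epsilon\,|\,a(t)\rangle$ tends to $\exp(-\imath\Im\int_0^tz^\dag f\,ds)$. This is exactly the phase in
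\[
\W(z1_{[0,t]})|f\rangle=\exp\Big(-\imath\Im\int_0^tz^\dag f\,ds\Big)\,|f+z1_{[0,t]}\rangle .
\]
So these cavities approximate $(I,z,0)$. Concatenation with the network for $\hat G$ completes the proof. $\blacksquare$

One additional atom makes the bank and the encoding independent of both the accuracy and the target.

\begin{theorem}\label{thm:laser}
For all $d,m\ge1$, there are a bank of $m+1$ atoms and polynomially many (in $d$ and $m$) cavities, and an encoding $V$ of $\C^d$ with a bounded number of quanta, with the following property. The networks built on this bank approximate, through $V$, every QSS on $\C^d$ with $m$ channels. They use one auxiliary channel, whose input is a coherent field of constant amplitude on $[0,T]$. Only this amplitude and the static network depend on the target and on the accuracy.
\end{theorem}
\textbf{Proof:} By Lemma \ref{lem:scatter}, it suffices to treat the systems (\ref{ext}), with $\h=\C^d$ and $k=m$. Assign no quanta to $\h$, and one quantum to $\h\otimes\C^m$. Then the $L_{\lambda,j}$ lower the number of quanta, and
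\[
H_\lambda=H_d+\imath(L_0-L_0^*),\qquad H_d=\diag(H',\lambda^2X),\qquad L_0(\xi,\eta)=(-\imath\lambda F^\dag\eta,0).
\]
Here $H_d$ preserves the number of quanta and $L_0$ lowers it. Consider the passive system with $m+1$ channels, scattering matrix $I$, Hamiltonian $H_d$, and coupling operators $L_\lambda$ and $\epsilon L_0$. Feed its last channel with $\chi=\W(\epsilon^{-1}1_{[0,T]})|0\rangle$.

By (\ref{K}) and (\ref{product}), conjugation by this Weyl operator adds $\imath(L_0-L_0^*)$ to the Hamiltonian for $t\le T$, and leaves the coupling operators unchanged. As $\epsilon\to0$, the coefficients of the conjugated system tend to those of $G_\lambda$ with a decoupled last channel. Thus the driven passive systems approximate $G_\lambda$. Lemma \ref{lem:ports} and Theorem \ref{thm:ham}, with $k=m+1$ and $P=2$, approximate all of them on one bank and through one encoding. $\blacksquare$

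\section{The Minimum Number of Atoms}\label{sec:lower}

\begin{theorem}\label{thm:lower}
If a finite-level QSS $G$ is realized with $k$ atoms, then $k\ge r(G)$. This holds for arbitrary numbers of cavities and auxiliary channels, arbitrary encodings, and arbitrary auxiliary input states. Together with Theorem \ref{thm:general}, it shows that the minimum number of atoms is $r(G)$.
\end{theorem}

The idea is that a network with few atoms has many output modes that depend linearly on the input. We first identify the output modes of $G$ that can have this property. Throughout this section, $U=U(1)$ and all test functions are supported in $[0,1]$.

\begin{lemma}\label{lem:linear}
Let $f,f'\in L^2([0,1];\C^m)$. Suppose that for every $z\in\C$ there is an operator $O(z)$ on $\h$ such that
\begin{equation}\label{linmode}
U^*\,\W(zf)\,U=O(z)\otimes\W(zf').
\end{equation}
Then $f(t)\in\mathcal N(G)$ for almost every $t$.
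\end{lemma}
\textbf{Proof:} For real $z$, and for imaginary $z$, the operators $O(z)$ form a continuous unitary group on the finite-dimensional space $\h$. Differentiate (\ref{linmode}) at $z=0$ in these two directions, and take the partial expectation in $|g\rangle$. By the output equation, there is an operator $X_0$ such that, for all step functions $g$,
\begin{equation}\label{mean}
\int_0^1E_t^g\big(f^\dag L+f^\dag Sg\big)\,dt=X_0+\int_0^1f'^\dag g\,dt .
\end{equation}
Put $Z(t)=f(t)^\dag L$, and let $X(t)$ solve $\dot X+\mathcal L_0X+Z=0$ with $X(1)=0$. Integrating the derivative of $E_t^g(X(t))$ and using (\ref{lind}), we turn (\ref{mean}) into
\[
X(0)-X_0+\int_0^1E_t^g\big(\Theta_t(g(t))\big)\,dt=0,
\]
where
\[
\Theta_t(\alpha)=\alpha^\dag S^\dag[X,L]+\big([L^\dag,X]S+f^\dag S-f'^\dag\big)\alpha+\alpha^\dag(S^\dag XS-X)\alpha .
\]
The choice $g=0$ gives $X(0)=X_0$. The choice $g=\alpha1_{[0,\tau]}$ then gives $\int_0^\tau e^{t\mathcal L_\alpha}\Theta_t(\alpha)\,dt=0$ for all $\tau$. Let $\alpha$ range over a countable dense set. We conclude that, for almost every $t$, the polynomial $\Theta_t$ in $\alpha,\alpha^\dag$ vanishes identically.

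Its first and third terms show that $X$ commutes with all $L_j$, $S_{ij}$ and $S_{ij}^*$. The second gives $[L^\dag,X]=f'^\dag S^\dag-f^\dag$. Hence, for $C_j=[L_j^*,X]$, the operator $C_j^*$ is a linear combination of $I$ and entries of $S$, and so commutes with $X$. Therefore
\[
\tr(C_j^*C_j)=\tr\big([X,C_j^*]L_j^*\big)=0.
\]
Thus $C_j=0$, and $f^\dag S=f'^\dag$ has scalar entries.

Let $\mathfrak A$ be the unital $*$-algebra generated by the $S_{ij}$ and $L_j$, and let $\mathfrak A'$ be its commutant. We have shown that $X(t)\in\mathfrak A'$, so
\[
\dot X+\imath[H,X]+Z=0,\qquad Z\in\mathfrak A .
\]
Let $\pi$ and $\pi'$ be the orthogonal projections onto $\mathfrak A$ and $\mathfrak A'$ for the trace inner product. Each commutes with left and right multiplication by elements of its own algebra. In particular, $\pi(\mathfrak A')\subset\mathfrak A\cap\mathfrak A'$. Also $\pi([H,X])=0$, because $\tr(Y[H,X])=\tr([X,Y]H)=0$ for $Y\in\mathfrak A$. It follows that $Z=-\pi(\dot X)\in\mathfrak A\cap\mathfrak A'$.

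Now $[H,X]=\imath(\dot X+Z)$ lies in $\mathfrak A'$, so $[H,X]=\pi'([H,X])=[\pi'(H),X]$. Hence $X$ solves $\dot X+\imath[\pi'(H),X]+Z=0$, with $X(1)=0$. Since $Z\in\mathfrak A$ commutes with $\pi'(H)$, the unique solution is $X(t)=\int_t^1Z\,ds$. Consequently $[H,X(t)]=[\pi'(H),X(t)]=0$. So $Z(t)$ commutes with $H$, as well as with $\mathfrak A$, for almost every $t$. $\blacksquare$

\medskip\noindent
\textbf{Proof of Theorem \ref{thm:lower}:} By separability, there are networks with $k$ atoms, encodings $V_\nu$, and auxiliary states $\chi_\nu$, for which the error in (\ref{approx}) with $T=1$ tends to zero for every $\Psi$. Let $U_\nu$ be the evolution of the $\nu$-th network at time $1$.

By Lemma \ref{lem:feedback}, the Heisenberg equations for the cavities and for the $m$ non-auxiliary outputs of a network are linear:
\[
da=(Aa+B\sigma)\,dt+B'\,d\mathcal U,\qquad d\mathcal Y=(Ca+D\sigma)\,dt+D'\,d\mathcal U .
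\]
The coefficients are scalar matrices, $\mathcal U$ includes the auxiliary inputs, and the equations hold on vectors with finitely many quanta. The atoms enter the output only through the convolution operator $\Xi_\nu:L^2([0,1];\C^k)\to L^2([0,1];\C^m)$ given by
\[
(\Xi_\nu y)(t)=Dy(t)+\int_0^tCe^{A(t-s)}By(s)\,ds .
\]
If $f\perp\Ima\Xi_\nu$, their contribution to the output mode $f$ vanishes. Solving the equations then gives
\[
U_\nu^*\A(f)U_\nu=\A(f')+\A_{aux}(f'')+v^\dag a,
\]
where $f',f'',v$ depend linearly on $f$. The commutation relations give $\|f'\|\le\|f\|$. Vectors with finitely many quanta are analytic for these operators, so the identity can be exponentiated:
\begin{equation}\label{netmode}
U_\nu^*\W(zf)U_\nu=O_\nu(z)\otimes\W(zf'),\qquad z\in\C,
\end{equation}
where $O_\nu(z)$ is a unitary on the bank and the auxiliary fields.

We claim that if $f_\nu\perp\Ima\Xi_\nu$ and $f_\nu\to f$ weakly along a subsequence, then $f(t)\in\mathcal N(G)$ almost everywhere. Passing to a further subsequence, we may assume that $f'_\nu\to f'$ weakly, and that $\|f_\nu\|$ and $\|f'_\nu\|$ converge. Evaluation on coherent vectors shows that $\W(zf_\nu)$ and $\W(zf'_\nu)$ converge weakly to positive multiples of $\W(zf)$ and $\W(zf')$. Take matrix elements of (\ref{netmode}) between vectors of the form $V_\nu\Psi\otimes\chi_\nu$. By (\ref{approx}), the left side tends to the corresponding matrix element of a positive multiple of $U^*\W(zf)U$. On the right side, $O_\nu(z)$ is compressed to a contraction on $\h$, and these contractions have a convergent subsequence. We obtain (\ref{linmode}), and Lemma \ref{lem:linear} proves the claim.

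Let $r=r(G)$, and let $E$ be an $m\times r$ matrix whose columns are an orthonormal basis of $\mathcal N(G)^\perp$. Regard a column $e$ as a constant function, and let $f_\nu$ be its projection onto $(\Ima\Xi_\nu)^\perp$. By the claim, every weak limit point of $f_\nu$ is orthogonal to $e$. Thus $\|f_\nu\|^2=\langle e,f_\nu\rangle\to0$. Hence there are $k\times r$ matrices $Y_\nu$ of $L^2$ functions such that
\begin{equation}\label{dense}
E^\dag\,\Xi_\nu Y_\nu\to1_{[0,1]}\,I_r\quad\text{in }L^2[0,1].
\end{equation}

Consider the commutative Banach algebra obtained by adjoining a unit to $L^1[0,1]$, with convolution truncated to $[0,1]$ as product. Over this algebra, the left side of (\ref{dense}) is the product of an $r\times k$ matrix and a $k\times r$ matrix. If $k<r$, its determinant is zero. But the determinant is continuous, and the determinant of the right side is $t^{r-1}/(r-1)!\neq0$. Therefore $k\ge r$. $\blacksquare$

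\begin{example}
Let $\h=\C^2$ and $\sigma_z=[\sigma^*,\sigma]$. The system $(\sigma_zI_m,0,0)$ is a qubit that controls the sign of $m$ fields. Here $\mathcal N(G)=0$, so the minimum number of atoms is $m$. For $S=I_3$, $L=(\sigma,\sigma^*,\sigma_z)^\top$ and any $H$, the minimum is three. In both cases, the target is a single two-level system.
\end{example}

We conclude with four remarks.
\begin{enumerate}
\item The proof of Theorem \ref{thm:lower} uses only that each atom is a passive one-port device with scalar scattering. It applies unchanged to banks that contain $k$ arbitrary devices of this kind, such as multi-level emitters or Kerr cavities. So none of them can do better than the two-level atom.
\item Passivity cannot be dropped from Theorem \ref{thm:passive}. Suppose that networks without auxiliary channels approximate $G$ through an encoding whose image is invariant under the number operator of the bank. Pull this operator back to $\h$. Then $U(t)$ conserves the total number of quanta, and (\ref{K}) and (\ref{product}) show that $G$ is passive.
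\item Theorem \ref{thm:passive} applies to every truncation of an infinite-dimensional passive system, for example a lattice of Kerr cavities with $m$ ports. On states with a bounded total number of quanta, such a system is therefore reproduced by $m$ atoms.
\item Our constructions use nested limits, and we have not estimated the resulting coupling strengths or the sensitivity to loss and delay. We have also not determined when the extra atom in Theorem \ref{thm:laser} is necessary for a fixed encoding.
\end{enumerate}

\section*{Appendix}

Here we prove Theorem \ref{thm:ham}. All systems below have scattering matrix $-I$ and coupling operators $\kappa c$, so we refer to them by their Hamiltonians. All Hamiltonians preserve the number of quanta, and all encodings act as the identity on $\cc$. We write $H_0^+$ for the pseudoinverse of $H_0$, computed on each of the finite-dimensional spaces with a fixed number of quanta.

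The next lemma is the usual second-order effective Hamiltonian \cite{KKR,BH}. For $H_1=0$, it is the Zeno limit \cite{FP}.

\begin{lemma}\label{lem:pert}
Let $V$ be an isometry onto $\Ker H_0$ that raises the number of quanta by a constant, and suppose that $V^\dag H_1V=0$. Then the Hamiltonians $\lambda^2H_0+\lambda H_1+H_2$ approximate
\[
H_{\mathrm{eff}}=V^\dag(H_2-H_1H_0^+H_1)V
\]
through $V$. This remains true if they are modified by terms that annihilate the image of
\[
\tilde V_\lambda=V-\lambda^{-1}H_0^+H_1V+\lambda^{-2}H_0^+(H_1H_0^+H_1-H_2)V .
\]
\end{lemma}
\textbf{Proof:} Since $H_0H_0^+=I-VV^\dag$, multiplication gives
\[
(\lambda^2H_0+\lambda H_1+H_2)\tilde V_\lambda=VH_{\mathrm{eff}}+O(\lambda^{-1})
\]
on each truncation. The other terms of (\ref{K}) involve only $c$ and $c^\dag$. They are independent of $\lambda$ and are intertwined by $V$, when the two truncation levels differ by the given constant. Apply Lemma \ref{lem:TK}. $\blacksquare$

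\medskip\noindent
\textbf{Proof of Theorem \ref{thm:ham}:} Put
\[
q=2kP+1,\qquad d_3=k\dim\h,\qquad d_2=2d_3,\qquad d_1=(q+1)d_2 .
\]
Let $\mathcal B$ be the set of strings $\tau\in\{0,1\}^{d_1}$ of Hamming weight at most $3$. The bank consists of the $k$ atoms and the following cavities:
\begin{itemize}
\item $c_1,\ldots,c_k$ and $b_1,\ldots,b_k$, with $n_j=b_j^*b_j$;
\item a pair $u_i,v_i$ for each $i\le d_1$;
\item $2|\mathcal B|$ further cavities $w_l$.
\end{itemize}
Their number is polynomial, as required. We write $Q$ for an arbitrary Hamiltonian $\ell^\dag M\ell+\mathrm{const}$ in those devices that have not yet been eliminated. By Lemma \ref{lem:feedback}, we start with all such Hamiltonians. Each step below produces a new family, whose members are approximated by the previous family through one fixed encoding. The registers introduced along the way carry no quanta.

\medskip\noindent
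\emph{Step 1: Bits that detune the atoms.} Fix positive numbers $\chi_{ji}$, for $1\le j\le k$ and $0\le i\le d_1$, and rationally independent numbers $\vartheta_i>0$. Put $A_i=\sum_j(\vartheta_i\chi_{ji}/2)^{1/2}\sigma_j$, and
\[
H_0=-\sum_{i=1}^{d_1}\vartheta_i(u_i^*u_i+v_i^*v_i-1),\qquad H_1=\sum_{i=1}^{d_1}(A_i^*u_i+u_i^*A_i).
\]
On $\Ker H_0$, each pair holds exactly one photon. It is then a qubit, with bit value $\tau_i=u_i^*u_i$ and flip operator $X_i=u_i^*v_i+v_i^*u_i$. Each term of $H_1$ changes the occupation of one pair by one. So $H_1$ compresses to zero, and $-H_1H_0^+H_1$ compresses to
\[
\sum_i\vartheta_i^{-1}\big(A_i^*A_i(1+\tau_i)-A_iA_i^*\tau_i\big)=\sum_i\vartheta_i^{-1}A_i^*A_i+\sum_{i,j}\chi_{ji}\big(\sigma_j^*\sigma_j-\tfrac12\big)\tau_i .
\]
Apart from $\sum\chi_{ji}\sigma_j^*\sigma_j\tau_i$, all these terms are compressions of quadratic Hamiltonians, and can be cancelled by $H_2$. By Lemma \ref{lem:pert}, we obtain every Hamiltonian
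\begin{equation}\label{fam1}
Q+t\sum_iX_i+\sum_j\sigma_j^*\sigma_j\,E_j(\tau),\qquad E_j(\tau)=\chi_{j0}+\sum_i\chi_{ji}\tau_i,
\end{equation}
with $t$ real and all $\chi_{ji}>0$.

\medskip\noindent
\emph{Step 2: Elimination of the atoms.} Suppose that the function $E_1$ is injective. For each $\tau\in\mathcal B$, choose two frequencies $\omega_l$, one slightly above $E_1(\tau)$ and one slightly below. After multiplication by $|\omega_l-E_1(\tau)|$, the two functions $(\omega_l-E_1(\cdot))^{-1}$ on $\mathcal B$ are as close as we wish to plus and minus the indicator of $\tau$. So we can arrange that $0$ is an interior point of the convex hull of these $2|\mathcal B|$ functions. Their nonnegative combinations then give every real function on $\mathcal B$. We can also arrange that $1$ and the $\omega_l$ are linearly independent over the countable field generated by the $\chi_{ji}$.

In the family (\ref{fam1}), take
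\begin{align*}
H_0&=\sum_j\sigma_j^*\sigma_jE_j(\tau)+\sum_l\omega_l(w_l^*w_l-1),\\
H_1&=\sum_j(\sigma_j^*b_j+b_j^*\sigma_j)+\sum_lg_l(\sigma_1^*w_l+w_l^*\sigma_1),
\end{align*}
with $g_l$ real, and $H_2=Q+t\sum_iX_i$, where $Q$ involves only $b$ and $c$. By the independence of the $\omega_l$ and the positivity of the $E_j$, the kernel of $H_0$ consists of the states with all atoms unexcited and one photon in each $w_l$. On this kernel, $H_1$ can only make an atom absorb a photon. A return to the kernel requires the atom to emit into the same cavity. Lemma \ref{lem:pert} gives
\begin{equation}\label{fam2}
Q+t\sum_iX_i+\Phi(\tau)-\sum_j\frac{n_j}{E_j(\tau)},\qquad\Phi(\tau)=\sum_l\frac{g_l^2}{\omega_l-E_1(\tau)} .
\end{equation}
The values of $\Phi$ on $\mathcal B$ can be prescribed arbitrarily.

\medskip\noindent
\emph{Step 3: A register with an arbitrary real Hamiltonian.} We convert bit flips into hopping, as in \cite{BH}. Let $\Phi_0$ be a real function that vanishes exactly on the strings $e_i$ of weight one, and let $\Phi_2$ be any real function. Take
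\[
H_0=\Phi_0(\tau),\qquad H_1=\sum_iX_i,\qquad H_2=Q+\Phi_2(\tau)-\sum_j\frac{n_j}{E_j(\tau)} .
\]
Choose $\Phi$ in (\ref{fam2}) to agree with $\lambda^2\Phi_0+\Phi_2$ on $\mathcal B$. The image of $\tilde V_\lambda$ involves only strings in $\mathcal B$, so the values of $\Phi$ elsewhere do not matter. The strings of weight one span a register $\C^{d_1}$, and $H_1$ compresses to zero on it. For $i\neq i'$, the second-order matrix element between $e_i$ and $e_{i'}$ is
\[
-\frac1{\Phi_0(0)}-\frac1{\Phi_0(e_i+e_{i'})} .
\]
With a generic choice of $\Phi_0(0)$, these elements can be given any prescribed real values. The diagonal elements are set by $\Phi_2$.

Next, let $\Delta_j$ be real diagonal matrices, and choose $\gamma_j$ larger than all entries of $\Delta_j$. There are positive $\chi_{ji}$ with $\gamma_j-1/E_j(e_i)=(\Delta_j)_{ii}$ for all $i$. The term $\gamma_jn_j$ can be included in $Q$. The function $E_1$ is injective for a dense set of choices, and the other choices follow by continuity. We obtain every Hamiltonian
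\begin{equation}\label{fam3}
Q+\mathcal R+\sum_jn_j\Delta_j,
\end{equation}
where $\mathcal R$ is a real symmetric matrix, and the $\Delta_j$ are real diagonal matrices, on the register $\C^{d_1}$.

\medskip\noindent
\emph{Step 4: Arbitrary dependence on the photon numbers.} Fix rationally independent $\theta_j>0$, and put $x=\sum_j\theta_jn_j$. Distinct occupation vectors $(n_1,\ldots,n_k)$ give distinct values $x\ge0$. Split $\C^{d_1}$ into $\C^{d_2}$ and additional basis vectors $|l,i\rangle$, with $1\le l\le q$ and $1\le i\le d_2$. For signs $s_{li}=\pm1$ and real vectors $y_{li}\in\C^{d_2}$, take
\[
H_0=\sum_{l,i}s_{li}(x+l)\,|l,i\rangle\langle l,i|,\qquad H_1=\sum_{l,i}\big(|l,i\rangle\langle y_{li}|+|y_{li}\rangle\langle l,i|\big),\qquad H_2=Q .
\]
These belong to the real vector space (\ref{fam3}). The effective Hamiltonian on $\C^{d_2}$ is
\[
Q+\sum_{l=1}^q\frac{\mathcal R_l}{x+l},\qquad\mathcal R_l=-\sum_is_{li}\,y_{li}y_{li}^\top .
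\]
By the spectral theorem, the $\mathcal R_l$ are arbitrary real symmetric matrices.

To obtain complex matrices, we use the standard real form, as in \cite{CMP}. If $A+\imath B$ is Hermitian, with $A,B$ real, then $\bigl(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\bigr)$ is real symmetric. It acts as $A+\imath B$ on the invariant subspace of vectors $(\xi,-\imath\xi)/\sqrt2$. By partial fractions, we obtain on the register $\C^{d_3}$ every Hamiltonian
\begin{equation}\label{fam4}
Q+\frac{\Pi(x)}{(x+1)\cdots(x+q)},
\end{equation}
where $\Pi$ is a polynomial of degree less than $q$ with Hermitian matrix coefficients.

\medskip\noindent
\emph{Step 5: The prescribed couplings.} Identify $\C^{d_3}$ with $\h\otimes\C^k$, and decompose it into the blocks $\h_p\otimes e_j$. To the block $(p,j)$, we attach the Fock state $|p,j\rangle$ of the cavities $b$ with occupation vector $(p-1)e_1+e_j$. These $kP$ states are distinct, and $|p,j\rangle$ has $p$ photons. Let $x_{pj}$ be the corresponding values of $x$.

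Define a Hermitian matrix $C$ on $\h\otimes\C^k$ by the blocks
\[
C_{(p,i),(p,j)}=\frac{I}{\langle p,i|b_i^*b_j|p,j\rangle}\quad(i\ne j),\qquad C_{(p-1,1),(p,j)}=\frac{F_j|_{\h_p}}{\langle p-1,1|b_j|p,j\rangle}\quad(p\ge2),
\]
and their adjoints, with all other blocks zero. The denominators are positive. For small $\delta>0$, the matrix $\Gamma=I+\delta C$ is positive definite. Its diagonal blocks are identities, so the restriction $Y_{pj}$ of $\Gamma^{1/2}$ to the block $(p,j)$ is an isometry. Define an encoding by
\[
V_\delta\,\eta=Y_{pj}\eta\otimes|p,j\rangle,\qquad\eta\in\h_p\otimes e_j .
\]
It preserves the number of quanta, if $\h_p\otimes e_j$ is assigned $p$ quanta.

For an operator $O$ on the cavities $b$, the blocks of $V_\delta^\dag OV_\delta$ are $\langle p',j'|O|p,j\rangle\,\Gamma_{(p',j'),(p,j)}$. For $O=b_i$, such a block can be nonzero only if $p'=p-1$ and $j'=1$, and this forces $j=i$. For $O=\sum_{i\neq j}b_i^*b_j$, the diagonal blocks vanish, and exactly one term connects $|p,j\rangle$ to $|p,i\rangle$. Therefore
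\begin{equation}\label{compress}
V_\delta^\dag b_jV_\delta=\delta\,F_j\otimes e_1e_j^\top,\qquad V_\delta^\dag\Big(\sum_{i\ne j}b_i^*b_j\Big)V_\delta=\delta\,I\otimes\sum_{i\ne j}e_ie_j^\top .
\end{equation}

Let $\varphi_{pj}$ be the Lagrange interpolation polynomials for the nodes $x_{pj}$, and put
\[
\Pi_0(x)=\sum_{p,j}\varphi_{pj}(x)^2\,(I-Y_{pj}Y_{pj}^\dag)+\prod_{p,j}(x-x_{pj})^2\,I .
\]
This polynomial has degree $2kP<q$. It is positive definite away from the nodes, and its kernel at $x_{pj}$ is $\Ima Y_{pj}$. So the member $H_0$ of (\ref{fam4}) with $\Pi=\Pi_0$ and $Q=0$ has kernel $\Ima V_\delta\otimes\cc$.

For $H_2$, choose $\Pi$ by interpolation, so that the rational term of (\ref{fam4}) equals $Y_{pj}(H|_{\h_p})Y_{pj}^\dag$ at $x_{pj}$. For real $\mu$, choose
\[
Q=\frac\mu\delta\sum_{i\ne j}b_i^*b_j-\mu(k-1)+\frac k\delta\sum_j(c_j^*b_j+b_j^*c_j).
\]
By Lemma \ref{lem:pert} with $H_1=0$, and by (\ref{compress}), we approximate through $V_\delta$ the Hamiltonian
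\[
\mu k\,(I\otimes uu^\top-I)+H\otimes I+k\sum_j\big(c_j^*F_j\otimes e_1e_j^\top+c_jF_j^*\otimes e_je_1^\top\big),
\]
where $u=k^{-1/2}\sum_je_j$. This Hamiltonian does not depend on $\delta$. As $\delta\to0$, the encoding $V_\delta$ converges in norm to an encoding $V_0$ that does not depend on $H$ or $F$. So the approximation also holds through $V_0$.

Finally, let $\mu\to\infty$, and apply Lemma \ref{lem:pert} once more, with $H_1=0$ and the encoding $\xi\mapsto\xi\otimes u$. Since $u^\top e_1e_j^\top u=1/k$, the effective Hamiltonian is $H+c^\dag F+F^\dag c$. The composition of the encodings of the five steps is independent of $\kappa$, $H$ and $F$, and it raises the number of quanta by the constant $d_1+2|\mathcal B|$. $\blacksquare$

\end{document}
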